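# Universal evolutionary dynamics in large-group public goods games with randomized switching between punishment and exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching strategy fines defectors when they are few and excludes them when they are many. Numerical work has associated intermediate switching thresholds with stable coexistence. We let each sanctioner draw an intermediate threshold from a distribution specific to its type, and prove that the resulting replicator dynamics is universal. Fix any payoff parameters, including a positive monitoring cost, for which the fine and the total cost of exclusion are each below the net benefit of full cooperation. Every smooth orientation-preserving embedding of a $d$-dimensional ball into its interior is then approximated, with any finite number of derivatives, by the return dynamics of the shares of $d+1$ suitably chosen types. This holds for all sufficiently large groups, on a trapping region where all strategies coexist. Under the same assumptions, one type can produce any finite number of stable limit cycles, two can produce chaos, and three can track a hyperbolic strange attractor for all time. Sanctioners who ignore the number of defectors produce no interior attractor at any group size.

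**Communities often respond mildly to a few offenders and severely to many. This negative feedback might be expected to bring cooperation to a steady level. We show that escalation alone gives no such guarantee. With fixed costs and benefits and sufficiently large groups, competition between rules that differ only in when they escalate can imitate a prescribed dynamical system of any dimension. Its orbit is visible in the heights of successive outbreaks of defection.**

## I. Introduction

Costly punishment can sustain contributions to a public good. However, it spreads poorly when rare, and it is undermined by contributors who do not punish [1]. Sasaki and Uchida showed that exclusion can overcome both difficulties, because an excluder recovers part of the defectors' share [2]. They also observed that a monitoring cost destabilizes full cooperation.

Liu, Wang, Chen and Perc included such a cost and proposed a strategy that switches from punishment to exclusion at a threshold number of defectors [3]. For groups of five they found stable coexistence at intermediate thresholds numerically. They proved that pure pool exclusion is Hamiltonian, and they reported a limit cycle for pure peer exclusion. Their work raises a basic question: which long-run behaviours can switching produce?

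Several broad classes of population models are known to admit essentially arbitrary dynamics. Smale proved this for competitive systems [4], and Kozlov and Vakulenko for Lotka–Volterra systems [5]. The closest result for games is that of Andrade, Frongillo and Piliouras, who approximate any flow by a replicator equation [6]. They design the payoff matrix for the target, and their number of strategies depends on the target and on the accuracy. These results do not apply to a given model of sanctions with given costs.

In this paper we prove universality for the game of Ref. [3] with randomly drawn thresholds, that is, with mixed strategies over its threshold strategies. The payoff parameters are fixed, every sanctioner escalates monotonically, and a $d$-dimensional target needs only $d+1$ types at every accuracy. The threshold distributions and the required group size depend on the target. We also show that two types are necessary and sufficient for chaos, and that pure peer exclusion in fact has no limit cycle.

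Our notion of universality, the approximation of arbitrary maps by return maps, is in the spirit of Turaev [7]. The proof uses classical perturbation theory for Hamiltonian cycles [8] and the control-theoretic idea of composing simple flows to obtain diffeomorphisms [9, 10]. The step specific to this game is that one monotone rule can prescribe, independently, its own relative fitness and its effect on the cycle of cooperation.

## II. Model and Method

### A. Public goods game

Groups of $N$ players are sampled from an infinite well-mixed population. Each contributor pays $c>0$. The contributions are multiplied by $r>1$ and shared equally. We write $g=(r-1)c$ for the net benefit of full cooperation.

There are cooperators $C$, defectors $D$, and $m$ types of sanctioners $I_1,\dots,I_m$. Sanctioners contribute and also pay a monitoring cost $\tau>0$.

### B. Switching rules

In a group with $k$ defectors, a sanctioner with threshold $T$ acts as follows.

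- If $k<T$, it fines each defector $B\ge0$, at the cost $c_P(k/N)$.
- If $k\ge T$, it excludes the defectors, at the cost $c_X(k/N)$.

If anyone excludes, the public good is shared among the contributors only. Fines imposed by other sanctioners remain due. The costs are
$$c_X(t)=\delta+\delta_1t,\qquad c_P(t)=G+G_1t,$$
with nonnegative coefficients. The pool model of Ref. [3] has $\delta_1=G_1=0$. The peer model has $\delta=G=0$, with costs $\delta_1/N$ and $G_1/N$ per defector. An exclusion cost of order at most $1/N$ per defector is necessary for rare peer excluders to invade defectors.

Except in Theorem 4, we assume
$$B<g,\qquad \delta+\delta_1+\tau<g. \tag{1}$$
The pool parameters of Ref. [3], namely $r=3$, $c=1$, $B=G=\delta=0.4$ and $\tau=0.1$, satisfy (1). Put
$$y^*=\frac{\delta+\tau}{g-\delta_1}\in(0,1),$$
and fix any window $0<y_-<y^*<y_+<1$.

A *switching rule* is a smooth nondecreasing function $p:[0,1]\to[0,1]$ that equals $0$ on $[0,y_-]$ and $1$ on $[y_+,1]$. Each player of type $I_i$ independently draws a threshold with $\Pr(T\le k)=p_i(k/N)$. All thresholds are therefore intermediate: $y_-N<T\le\lceil y_+N\rceil$.

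### C. Replicator dynamics

Let $x,y,z_i$ be the frequencies of $C,D,I_i$. With $\bar P$ the mean payoff,
$$\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z_i=z_i(P_i-\bar P). \tag{2}$$
For $0\le k\le N-1$ set
$$\beta_k=\binom{N-1}{k}y^k(1-y)^{N-1-k},\qquad t=\frac kN,\qquad t^+=\frac{k+1}N .$$
A random contributor does not exclude with probability $q(t)=1-\sum_i z_ip_i(t)/(1-y)$. Hence
$$
\begin{aligned}
P_C&=g-\sum_k\beta_k\,rct\,q(t)^{N-1-k},\\
P_i&=P_C-\tau+\sum_k\beta_k\Big[p_i(t)\big(rct\,q(t)^{N-1-k}-c_X(t)\big)-(1-p_i(t))c_P(t)\Big],\\
P_D&=\sum_k\beta_k(N-1-k)\Big[\frac{rc}{N}q(t^+)^{N-1-k}-B\sum_i\frac{z_i(1-p_i(t^+))}{1-y}\Big].
\end{aligned}\tag{3}
$$
In Ref. [3] a focal defector is not counted towards the threshold, which replaces $t^+$ by $t$. All our statements and proofs hold for both conventions.

We describe the sanctioners by $\ell=N\sum_i z_i$, their mean number per group, and by their shares $w_i=z_i/\sum_jz_j$. The vector $w$ lies in the open simplex $\Delta$ of dimension $m-1$.

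## III. Results

### A. Evolutionary dynamics in the population with several switching rules

Our main result is that the shares can follow an arbitrary prescribed law.

**Theorem 1.** *Assume (1). There are constants $y^*<Y_0<Y_1<y_+$, depending only on the payoff parameters and the window, with the following property.*

*Let $m\ge2$, let $\mathbb D\subset\Delta$ be a smoothly embedded closed $(m-1)$-ball, and let $\varphi:\mathbb D\to\operatorname{int}\mathbb D$ be a smooth orientation-preserving embedding. Let $\nu\ge1$ be an integer and $\eta>0$. Then there are switching rules $p_1,\dots,p_m$ such that, for all sufficiently large $N$, system (2) has a transverse hypersurface $\Sigma$ in the interior of its state space, with coordinates $(\vartheta,\tilde w)\in S^1\times\mathbb D$, for which:*

1. *$|\tilde w-w|<\eta$ on $\Sigma$.*
2. *Every trajectory from $\Sigma$ returns to the interior of $\Sigma$, and the first return map $\mathcal R$ satisfies*
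$$\|\tilde w\circ\mathcal R-\varphi\circ\tilde w\|_{C^\nu(S^1\times\mathbb D)}<\eta .$$
3. *The largest defector frequency between $s\in\Sigma$ and $\mathcal R(s)$ is within $\eta$ of $Y_0+(Y_1-Y_0)\,\varphi_1(\tilde w(s))$, where $\varphi_1$ is the first component of $\varphi$.*

The trajectories from $\Sigma$ fill a compact forward-invariant set with nonempty interior, on which all $m+2$ strategies persist. The map $\varphi$ acts on the actual shares without rescaling, and the scale $Y_1-Y_0$ of the peaks does not shrink as $\eta\to0$.

The mechanism is as follows. Under pure exclusion, large groups move on closed cycles labelled by an energy $H$. Rules close to pure exclusion cause a slow drift of the form
$$H'=b(H)\cdot w,\qquad w_i'=w_i\big(a_i(H)-a(H)\cdot w\big) \tag{4}$$
(Appendix A). On a fixed range of energies, monotone rules realize arbitrary polynomials $a_i$ and $b_i$ with $b_i(0)=0$ (Appendix B). While the cycle grows, $H$ acts as a clock that applies a programmed sequence of selection pressures. The cycle then shrinks and the programme restarts (Appendix C).

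For hyperbolic targets the approximation lasts forever.

**Theorem 2.** *In Theorem 1, let $\Lambda$ be a compact hyperbolic invariant set of $\varphi$, and let $\sigma>0$. If $\eta$ is small enough, then for each $\zeta\in\Lambda$ there is $s\in\Sigma$ with*
$$|\tilde w(\mathcal R^ns)-\varphi^n(\zeta)|\le\sigma\quad\text{for all }n\ge0, \tag{5}$$
*and the topological entropies satisfy $h_{\rm top}(\mathcal R)\ge h_{\rm top}(\varphi|_\Lambda)$. If $\Lambda$ is an attractor, then conversely every $s$ with $\tilde w(s)$ in some neighbourhood of $\Lambda$ satisfies (5) for some $\zeta\in\Lambda$.*

For example, three rules track the Plykin attractor and four track the Smale–Williams solenoid [11], in each case on an open set of initial conditions.

### B. Evolutionary dynamics in the population with one or two switching rules

**Theorem 3.** *Assume (1).*

*(a) Let $Y_0<s_1<\dots<s_n<Y_1$ and $\eta>0$. There is a single switching rule such that, for all sufficiently large $N$, system (2) has $n$ nested hyperbolic stable limit cycles. The largest defector frequency on the $j$th cycle is within $\eta$ of $s_j$.*

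*(b) There are two switching rules such that, for all sufficiently large $N$, system (2) has a compact interior invariant set with positive topological entropy.*

With one rule the flow is planar and has zero entropy. Two is therefore the least number of rules that permits chaos.

### C. Evolutionary dynamics in the population without switching

The attractors above require sanctions that respond to the number of defectors.

**Theorem 4.** *Let each $p_i$ be a constant in $[0,1]$. For any $N\ge2$ and $m\ge1$, and without assuming (1), system (2) has no nonempty compact asymptotically stable set in the interior. For pure peer exclusion ($m=1$, $p_1=1$, $\delta_1>0$) it has no interior periodic orbit.*

The last assertion corrects Appendix B.4 of Ref. [3]. The oscillations seen there are consistent with the attracting heteroclinic cycle found in the same paper.

## IV. Discussion

Switching can produce the stable coexistence observed in Ref. [3], but monotone escalation at intermediate thresholds does not imply it. Once thresholds vary between individuals, the same payoff parameters support arbitrarily many stable oscillations and complex dynamics of any dimension. A convergence theorem for this game must therefore restrict the threshold distributions, the group size or the parameters.

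The conclusions of Theorems 1–3 are robust. For each fixed $N$ they survive sufficiently small smooth changes of the vector field, such as rare mutation.

The construction has limits. It needs randomized thresholds, so it does not describe a single deterministic threshold or the case $N=5$. We give no explicit bound on $N$. At the defector frequencies that are visited, our rules exclude with probability close to one, and the shares change slowly. Sanctioners have total frequency of order $1/N$, as they do at the exclusion equilibrium of Ref. [3]. Finally, we do not claim that the trapping region attracts every initial condition. How much of this complexity occurs in small groups remains open.

## Appendix A

### A.1 Large groups

Write $\bar p=\sum_iw_ip_i(y)$ and
$$\Psi=rc\,e^{-\ell\bar p}-g-B\ell(1-\bar p),\qquad K=rcy\,e^{-\ell\bar p}-c_X(y)+c_P(y).$$

**Lemma 1.** *Fix smooth rules. As $N\to\infty$, the vector field (2) in the coordinates $(y,\ell,w)$ converges with all derivatives, on compact subsets of $(0,1)\times(0,\infty)\times\Delta$, to*
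$$
\begin{aligned}
\dot y&=y(1-y)\Psi,\\
\dot\ell&=\ell\,[\bar pK-\tau-c_P(y)-y\Psi],\\
\dot w_i&=w_i\,(p_i(y)-\bar p)\,K .
\end{aligned}\tag{A.1}
$$

*Proof.* Substitute $z_i=\ell w_i/N$ and $\sigma=k/(N-1)$. Each sum in (3) has the form $\sum_k\beta_k\Phi_N(\sigma;y,\ell,w)$, where $\Phi_N$ converges with all derivatives, for $\sigma\in[0,1]$, to a smooth function $\Phi$. In particular,
$$q^{N-1-k}\longrightarrow\exp\Big(-\frac{1-\sigma}{1-y}\,\ell\sum_iw_ip_i(\sigma)\Big).$$

The $j$th derivative of the Bernstein polynomial of a smooth function $\Phi$ is bounded by $\sup|\Phi^{(j)}|$ and converges uniformly to $\Phi^{(j)}$. This is uniform in parameters on compact sets. Hence each sum converges with all derivatives to $\Phi(y;y,\ell,w)$.

It follows that $P_D-P_C\to\Psi$ and $P_i-P_C\to p_i(y)K-\tau-c_P(y)$. Since $\bar P=P_C+y(P_D-P_C)+O(1/N)$, we obtain (A.1). ∎

### A.2 The Hamiltonian system and its perturbation

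Let $\Psi_0(\ell)=rce^{-\ell}-g$ and $K_0$ be the values of $\Psi$ and $K$ at $\bar p=1$. Put $A(y)=(g-\delta_1)(y-y^*)$. When all $p_i=1$, system (A.1) becomes
$$\dot y=y(1-y)\Psi_0(\ell),\qquad\dot\ell=\ell A(y),\qquad\dot w=0 .$$
In the pool case this is the large-group form of the Hamiltonian system of Ref. [3]. With $\ell^*=\log(rc/g)$, it conserves
$$H=W(y)+U(\ell),\qquad W(y)=\int_{y^*}^y\frac{A(t)\,dt}{t(1-t)},\qquad U(\ell)=-\int_{\ell^*}^{\ell}\frac{\Psi_0(t)}{t}\,dt .$$

Each of $W$ and $U$ has a single critical point, a nondegenerate minimum. Therefore
$$v=\operatorname{sgn}(y-y^*)\sqrt W,\qquad u=\operatorname{sgn}(\ell-\ell^*)\sqrt U$$
are analytic coordinates. Write $(v,u)=\rho(\cos\vartheta,\sin\vartheta)$, so that $H=\rho^2$. Then $\dot\vartheta=\omega$, where $\omega=-A\Psi_0/(2uv)$ is analytic and positive. The largest value $Y(H)$ of $y$ on a cycle occurs at $\vartheta=0$ and satisfies $W(Y(H))=H$.

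Now take $p_i=1-\varepsilon f_i$ and put $\bar f=\sum_iw_if_i(y)$. Up to $O(\varepsilon^2)$,
$$\Psi=\Psi_0+\varepsilon\bar f\,\ell\,(rce^{-\ell}-B),\qquad \dot\ell/\ell=A+\varepsilon\bar f\,(By\ell-K_0).$$
Using $\dot H=A\Psi-\Psi_0\dot\ell/\ell$, we get
$$\dot H=\varepsilon\bar fL+O(\varepsilon^2),\qquad \dot w_i=-\varepsilon w_i(f_i-\bar f)K_0+O(\varepsilon^2), \tag{A.2}$$
where
$$L=A\ell\,(rce^{-\ell}-B)+\Psi_0\,(K_0-By\ell).$$
The drift is thus governed by two integrals over the unperturbed cycle of energy $H$:
$$S[f](H)=\int_0^{2\pi}f(y)\frac{K_0}{\omega}\,d\vartheta,\qquad M[f](H)=\int_0^{2\pi}f(y)\frac{L}{\omega}\,d\vartheta .$$

The cycle runs counterclockwise in the $(y,\ell)$-plane, with $A\,dt=d\ell/\ell$ and $\Psi_0\,dt=dy/(y(1-y))$. Green's formula gives
$$M[f](h)=\iint_{H\le h}\Big[(rce^{-\ell}-B)f'(y)+(rce^{-\ell}+B)\frac{f(y)}{1-y}\Big]\,dy\,d\ell. \tag{A.3}$$

## Appendix B

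### B.1 Prescribing both integrals

**Lemma 2.** *There is $\rho_1>0$, depending only on the payoff parameters, with the following property. For any polynomials $a,b$ with $b(0)=0$, there is an analytic function $f$ on $\{W<\rho_1^2\}$, linear in $(a,b)$, such that $S[f]=a$ and $M[f]=b$ on $[0,\rho_1^2)$.*

*Proof.* Expand near $u=v=0$:
$$\frac{K_0}{\omega}=\sum_{j\ge0}\alpha_j(\vartheta)\rho^j,\qquad \frac L\omega=\sum_{j\ge0}\gamma_j(\vartheta)\rho^j .$$
By analyticity, $|\alpha_j|,|\gamma_j|\le C_0^{j+1}$ for some $C_0$.

At the centre, $K_0=\tau+c_P(y^*)>0$ and $L=0$. So $\alpha_0$ is a positive constant and $\gamma_0=0$. On the line $u=0$ we have $L=A(y)\ell^*(g-B)$. Hence $\gamma_1=\gamma_v\cos\vartheta+\gamma_u\sin\vartheta$ with $\gamma_v>0$, by (1).

Regard $f$ as a function of $v$ and define
$$\mathcal Tf(\rho)=S[f](\rho^2)+\frac{M[f](\rho^2)}{\rho}.$$
The substitution $\vartheta\mapsto\vartheta+\pi$ shows that the two terms are the even and odd parts of the power series $\mathcal Tf$. It is therefore enough to solve $\mathcal Tf=a(\rho^2)+b(\rho^2)/\rho$, whose right side is a polynomial in $\rho$.

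On monomials,
$$\mathcal Tv^n=\sum_{j\ge0}t_{nj}\rho^{n+j},\qquad t_{nj}=\int_0^{2\pi}\cos^n\vartheta\,(\alpha_j+\gamma_{j+1})\,d\vartheta .$$
Let $\kappa_n=\int_0^{2\pi}|\cos\vartheta|^nd\vartheta$. Then $t_{n0}=\alpha_0\kappa_n$ for even $n$, and $t_{n0}=\gamma_v\kappa_{n+1}$ for odd $n$. Moreover,
$$\kappa_{n+1}\ge\kappa_{n+2}=\frac{n+1}{n+2}\kappa_n\ge\frac{\kappa_n}2,\qquad \kappa_n\ge\frac4{n+1}.$$
Since $|t_{nj}|\le(C_0^{j+1}+C_0^{j+2})\kappa_n$, there is $C_1$ such that
$$|t_{nj}|\le C_1^{\,j}\,t_{n0}\quad(n\ge0,\ j\ge1),\qquad 1/t_{n0}\le C_1(n+1).$$

Choose $\rho_1\le1/(3C_1)$ within the range of validity of the expansions. Consider the Banach space of series $\sum x_n\rho^n$ with norm $\sum|x_n|\rho_1^n$. On it, the operator $\rho^n\mapsto\mathcal Tv^n/t_{n0}$ differs from the identity by an operator of norm at most $\sum_{j\ge1}3^{-j}=1/2$. It is therefore invertible.

Let $\sum x_n\rho^n$ be the preimage of the required polynomial. The series $f=\sum x_nv^n/t_{n0}$ converges for $|v|<\rho_1$, and termwise integration shows that it solves the equation. ∎

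### B.2 Monotone rules

**Lemma 3.** *There is $h_0>0$, depending only on the payoff parameters and the window, with the following property. Given polynomials $a_i,b_i$ with $b_i(0)=0$, there are switching rules, for all small $\varepsilon>0$, for which (A.1) takes the form*
$$\frac{dZ}{d\vartheta}=\varepsilon\mathcal F(\vartheta,Z,\varepsilon),\qquad Z=(H,w), \tag{B.1}$$
*on any given compact subset of $(0,h_0)\times\Delta$. Here $\mathcal F$ is analytic and $2\pi$-periodic in $\vartheta$, and $X(Z)=\int_0^{2\pi}\mathcal F(\vartheta,Z,0)\,d\vartheta$ is the vector field (4).*

*Proof.* Lemma 2 gives $f_0$ with $S[f_0]=1$ and $M[f_0]=0$. Evaluating $S$ at $H=0$ shows that $f_0(y^*)>0$. Divide (A.3) by the area of $\{H\le h\}$ and let $h\to0$. This gives
$$f_0'(y^*)=-\frac{g+B}{(g-B)(1-y^*)}\,f_0(y^*)<0 .$$
Choose $h_0<\rho_1^2$ so that the interval $J=\{W\le h_0\}$ lies in $(y_-,y_+)$ and $f_0>0>f_0'$ on $J$.

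By Lemma 2, choose $\hat f_i$ with $S[\hat f_i]=-a_i$ and $M[\hat f_i]=b_i$. For a large constant $C$, every $f_i=\hat f_i+Cf_0$ is positive on $J$ and has negative derivative there. For small $\varepsilon$, the function $p_i=1-\varepsilon f_i$ takes values in $(0,1)$ on $J$ and has positive derivative. It therefore extends to a switching rule.

On the given compact set, $\dot\vartheta=\omega+O(\varepsilon)>0$, so $\vartheta$ can serve as time. We have $M[f_i]=b_i$ and $S[f_i]=C-a_i$. The constant $C$ cancels in the equation for $w_i$, and (A.2) yields the claim. ∎

From now on, fix $0<h_1<h_2<h_3<h_4<h_0$, and set $Y_0=Y(h_3)$ and $Y_1=Y(h_4)$.

## Appendix C

### C.1 Return maps of the averaged system

**Lemma 4.** *Let $\mathbb D,\varphi,\nu,\eta$ be as in Theorem 1. There are polynomials $a_i,b_i$ with $b_i(0)=0$ such that (4) is transverse to $\{h_2\}\times\mathbb D$, and every orbit from this section returns to its interior while staying in $h_1<H<h_4$. The first return map is $\eta$-close to $\varphi$ in $C^\nu$. The maximum of $Y(H)$ along the orbit from $(h_2,w)$ to its return is within $\eta$ of $Y_0+(Y_1-Y_0)\varphi_1(w)$.*

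*Proof.* The conclusions are open under $C^\nu$-small changes of $a$ and $b$ on $[h_1,h_4]$. Polynomials vanishing at $0$ are dense in $C^\nu[h_1,h_4]$. It therefore suffices to construct smooth $a$ and $b$.

Let $[t_-,t_+]$ be the range of $w_1$ on $\mathbb D$, and fix $w_*\in(0,t_-)$. Put
$$b^0=(1-w_*,-w_*,\dots,-w_*),\qquad \Delta_\pm=\{w\in\Delta:\pm(w_1-w_*)>0\},$$
so that $b^0\cdot w=w_1-w_*$. The function
$$Q(t)=\int_{w_*}^t\frac{s-w_*}{s(1-s)}\,ds$$
decreases from $\infty$ to $0$ on $(0,w_*]$ and increases to $\infty$ on $[w_*,1)$. Let $\iota$ be the smooth involution that exchanges $\Delta_+$ and $\Delta_-$ and preserves $Q(w_1)$ and the ratios $w_2:\dots:w_m$.

*Step 1: an isotopy.* The disc theorem states that two orientation-preserving embeddings of a closed $d$-ball in a connected oriented $d$-manifold without boundary are related by a compactly supported ambient isotopy [12, Ch. 8, Thm. 3.1]. Hence there is a time-dependent field $V_t$, $0\le t\le1$, compactly supported in $\Delta_+$, whose time-one map equals $\varphi$ on $\mathbb D$. Set $V_t=0$ on $\Delta_-$.

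Choose $\kappa>0$ so that the interior of
$$\mathcal K=\{w\in\Delta:\ \min_i w_i\ge\kappa,\ |w_1-w_*|\ge\kappa\}$$
contains $\mathbb D$, $\iota(\mathbb D)$ and the supports of all $V_t$. Choose an open ball $\mathcal B\subset\mathbb R^m$ about $b^0$ such that $b\cdot w$ has the sign of $w_1-w_*$ for all $b\in\mathcal B$ and $w\in\mathcal K$.

*Step 2: elementary fields.* For $a\in\mathbb R^m$, let $E_a$ be the field with components $w_i(a_i-a\cdot w)$. Call $E_a/(b\cdot w)$ *elementary* if $b\in\mathcal B$. We claim that finite sums of elementary fields approximate every smooth field in $C^{\nu+1}(\mathcal K)$.

The $E_a$ are exactly the constant fields in the coordinates $\log(w_i/w_m)$. So it suffices to approximate smooth functions by linear combinations of the functions $1/(b\cdot w)$. Differentiation in $b$ at $b^0$ shows that the closure of their span contains
$$\frac{\hat w_1^{n_1}\cdots\hat w_m^{n_m}}{b^0\cdot w},\qquad \hat w=\frac{w}{b^0\cdot w},$$
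for all integers $n_i\ge0$. The map $w\mapsto\hat w$ embeds $\Delta_+\cup\Delta_-$ in $\mathbb R^m$, with inverse $\hat w\mapsto\hat w/\sum_i\hat w_i$. Polynomials in $\hat w$ therefore approximate every smooth function in $C^{\nu+1}(\mathcal K)$. This proves the claim.

Now approximate $V_t$ by a field that is piecewise constant in $t$, and replace each piece by a sum of elementary fields. By the Lie–Trotter product formula, the flow of a sum is approximated by alternating the flows of its terms. The formula also converges in $C^\nu$, as one sees by applying it to the induced flows on $\nu$-jets.

We obtain elementary fields $E_{a^j}/(b^j\cdot w)$, $j=1,\dots,n$, with the time steps absorbed into the $a^j$. The composition $\Gamma$ of their time-one maps has these properties:

- $\Gamma$ is as close as we wish to $\varphi$ in $C^\nu(\mathbb D)$.
- $\Gamma^{-1}$ is as close as we wish to the identity in $C^\nu(\iota(\mathbb D))$.
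- All the intermediate trajectories stay in the interior of $\mathcal K$.

*Step 3: the layer $h_2\le H\le h_3$.* Choose $n$ disjoint closed intervals in $(h_2,h_3)$, in increasing order. On the $j$th interval set $b(H)=b^j$ and $a(H)=\chi_j(H)a^j$, where $\chi_j\ge0$ is a bump function of integral one supported in that interval. Elsewhere set $a=0$ and interpolate $b$ smoothly in $\mathcal B$, with $b=b^0$ near $h_2$ and $h_3$.

In this layer,
$$\frac{dw}{dH}=\frac{E_{a(H)}(w)}{b(H)\cdot w}.$$
Orbits starting in $\mathbb D$ at $h_2$ cross the layer upwards, with transition map $\Gamma$. Orbits starting in $\iota(\mathbb D)$ at $h_3$ cross it downwards, with transition map $\Gamma^{-1}$.

*Step 4: the two turns.* Choose a smooth function $\Omega$ on $[h_1,h_4]$ that vanishes on $[h_2,h_3]$, with $\Omega'<0$ below $h_2$ and $\Omega'>0$ above $h_3$. We also require $\Omega(h_1)>Q(t_+)$ and
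$$\Omega\big(W(Y_0+(Y_1-Y_0)t)\big)=Q(t)\qquad(t_-\le t\le t_+). \tag{C.1}$$
This is possible because (C.1) prescribes a positive function with positive derivative on a compact subinterval of $(h_3,h_4)$.

Outside the layer set $b=b^0$ and $a=(-\Omega',0,\dots,0)$. There
$$H'=w_1-w_*,\qquad w_1'=-w_1(1-w_1)\,\Omega'(H).$$
Both $Q(w_1)+\Omega(H)$ and the ratios $w_2:\dots:w_m$ are conserved. Consider an orbit that leaves the layer upwards at $w\in\mathbb D$, or downwards at $w\in\iota(\mathbb D)$. It follows a compact level arc without equilibria inside $h_1<H<h_4$, and re-enters the layer at $\iota(w)$.

Since $\varphi(\mathbb D)\subset\operatorname{int}\mathbb D$, all four passages are defined once Step 2 is accurate enough. The downward crossing of $H=h_2$ takes place in $\Delta_-$, away from the section. The first return map is therefore
$$\iota\circ\Gamma^{-1}\circ\iota\circ\Gamma,$$
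which is as close to $\varphi$ as we wish. At the top of the orbit, $\Omega(H)=Q(\Gamma_1(w))$. By (C.1), $Y(H)=Y_0+(Y_1-Y_0)\Gamma_1(w)$ there. ∎

### C.2 Proof of Theorem 1

Apply Lemma 4 with accuracy $\eta/3$, and then Lemma 3. We work in a compact neighbourhood of the orbit segments of Lemma 4.

By the averaging theorem of order $\nu+1$ [13, Sec. 2.9], there is a smooth substitution $\tilde Z=Z+O(\varepsilon)$, periodic in $\vartheta$, that turns (B.1) into
$$\frac{d\tilde Z}{d\vartheta}=\frac{\varepsilon}{2\pi}\Big[X_\varepsilon(\tilde Z)+\varepsilon^{\nu+1}R(\vartheta,\tilde Z,\varepsilon)\Big].$$
Here $X_\varepsilon\to X$ with all derivatives, and each derivative of $R$ in $(\vartheta,\tilde Z)$ is bounded uniformly in $\varepsilon$. Write $\tilde Z=(\tilde H,\tilde w)$ and define
$$\Sigma=\{\tilde H=h_2,\ \tilde w\in\mathbb D\}.$$

For an initial phase $\vartheta_0$, use the slow time $\theta=\varepsilon(\vartheta-\vartheta_0)/2\pi$. Then
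$$\frac{d\tilde Z}{d\theta}=X_\varepsilon(\tilde Z)+\varepsilon^{\nu+1}R(\vartheta_0+2\pi\theta/\varepsilon,\tilde Z,\varepsilon).$$
The right side converges to $X$ in $C^\nu$ as a function of $(\theta,\vartheta_0,\tilde Z)$. On bounded intervals of $\theta$, the solutions therefore converge in $C^\nu$ to those of (4), jointly in time, phase and initial point.

By transversality and the implicit function theorem, the slow return time and the $\tilde w$-component of the return map also converge in $C^\nu$. The return remains a first return, because the orbit segments of Lemma 4 meet the closed section only at their endpoints.

We always have $y\le Y(H)$, with equality once per revolution, and $H$ changes by $O(\varepsilon)$ in one revolution. Thus the maximum of $y$ between returns converges uniformly to the maximum of $Y(H)$ in Lemma 4.

Fix $\varepsilon$ so small that the three conclusions hold for (A.1) with accuracy $2\eta/3$. This fixes the rules and $\Sigma$. The returning trajectories fill a compact set, have bounded duration, and end transversally in the interior of $\Sigma$. By Lemma 1, the conclusions hold for (2) with accuracy $\eta$ for all large $N$. For such $N$ we also have $x=1-y-\ell/N>0$ on this set. ∎

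### C.3 Proof of Theorem 2

We adapt a standard fixed-point argument from shadowing theory [14]. We may assume that $\sigma$ is small. Let $\zeta_n=\varphi^n(\zeta)$ for $n\in\mathbb Z$. By hyperbolicity, the operator
$$(v_n)\mapsto\big(v_{n+1}-D\varphi(\zeta_n)v_n\big)$$
on bounded sequences has an inverse $\mathcal G$ with an exponentially decaying kernel. Its norm is at most a constant $C$ independent of $\zeta$.

Given $v$ with $\sup|v_n|\le\sigma$, set $\vartheta_0=0$, and let $\vartheta_{n+1}$ be the phase of $\mathcal R(\vartheta_n,\zeta_n+v_n)$. Define $d_n(v)=0$ for $n<0$, and
$$d_n(v)=\tilde w\big(\mathcal R(\vartheta_n,\zeta_n+v_n)\big)-\zeta_{n+1}-D\varphi(\zeta_n)v_n\qquad(n\ge0).$$
Then $|d_n|\le\eta+C'\sigma^2$, where $C'$ depends only on $\varphi$.

For small $\sigma$ and then small $\eta$, we have $C(\eta+C'\sigma^2)\le\sigma$. So $v\mapsto\mathcal Gd(v)$ maps the ball $\sup|v_n|\le\sigma$ to itself. In the product topology this ball is compact and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, and $s=(0,\zeta_0+v_0)$ satisfies (5).

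By (5), orbit segments in $\Lambda$ that are $3\sigma$-separated give orbit segments of $\mathcal R$ that are $\sigma$-separated. Since $\varphi|_\Lambda$ is expansive, its entropy is attained at all sufficiently small scales. This proves the entropy bound.

Finally, let $\Lambda$ be an attractor. It has arbitrarily small neighbourhoods $\mathcal U$ with $\varphi(\overline{\mathcal U})\subset\mathcal U$. For small $\eta$, a sequence $\tilde w(\mathcal R^ns)$ starting in $\mathcal U$ stays there and is an $\eta$-pseudo-orbit of $\varphi$. The shadowing lemma states that sufficiently accurate pseudo-orbits near a locally maximal hyperbolic set are $\sigma$-close to orbits in that set [11, Ch. 18]. Choosing $\mathcal U$ and then $\eta$ small completes the proof. ∎

## Appendix D

### D.1 Limit cycles: proof of Theorem 3(a)

Choose a polynomial $b$ with $b(0)=0$, $b(W(s_j))=0$ and $b'(W(s_j))=-1$ for all $j$. Apply Lemma 3 with $m=1$. The return map of (A.1) to $\vartheta=0$ is
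$$H\mapsto H+\varepsilon b(H)+O(\varepsilon^2)$$
in $C^1[h_1,h_4]$. For small $\varepsilon$ it has a fixed point within $O(\varepsilon)$ of each $W(s_j)$, with multiplier $1-\varepsilon+O(\varepsilon^2)$. The corresponding cycles are nested, and their maxima of $y$ are $s_j+O(\varepsilon)$. Fix such an $\varepsilon$. By Lemma 1, these hyperbolic cycles persist for all large $N$. ∎

### D.2 Chaos: proof of Theorem 3(b)

Choose $0<h_s<h_c$ with $h_s+\frac32(h_c-h_s)<h_0$. In Lemma 3 take
$$a_1=-H(H-h_s)(H-h_c),\qquad a_2=0,\qquad b_{1,2}=H\big[\pm\tfrac12+\mu(H-h_s)\big].$$
Put $\xi=\log(w_1/w_2)$. After division by $H$, system (4) reads
$$H'=w_1-\tfrac12+\mu(H-h_s),\qquad \xi'=-(H-h_s)(H-h_c).$$
For $\mu=0$ this is Hamiltonian, and the saddle $(h_s,0)$ has a homoclinic loop in $h_s\le H<h_0$. The divergence equals $\mu$. By Melnikov's formula [8], the loop splits in opposite directions at $\mu=\pm\mu_0$ for small $\mu_0$. We use the same constant $C$ in Lemma 3 for all $|\mu|\le\mu_0$, so that the rules depend continuously on $\mu$ on the interval $J$.

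The return map to $\vartheta=0$ is $\mathrm{id}+\varepsilon X+O(\varepsilon^2)$. For small $\varepsilon$ it has a saddle whose separatrices are $C^1$-close, on compact arcs, to those of $X$ [8, 15]. Fix such an $\varepsilon$. Let $d_\mu$ be the signed distance between the two separatrices, as a function on a fixed closed arc of the loop away from the saddle. It is continuous in $\mu$ and has opposite strict signs at $\pm\mu_0$.

We show that the signed distance can be made to take both signs. Suppose that no $d_\mu$ does so. Then the nonempty closed sets $\{\mu:d_\mu\ge0\}$ and $\{\mu:d_\mu\le0\}$ cover $[-\mu_0,\mu_0]$, so they meet. For some $\mu$ the separatrices therefore coincide. They sweep out a homoclinic surface $\mathcal S$ of a periodic orbit of (A.1), and the closure of $\mathcal S$ bounds a compact region.

Let $\hat y$ be the maximum of $y$ on $\mathcal S$. It is attained away from the periodic orbit. At each maximizing point, the tangent plane of $\mathcal S$ is $\{dy=0\}$ and $\Psi=0$. The latter gives $rce^{-\ell\bar p}\ge g>B$, so
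$$\frac{\partial\dot y}{\partial\bar p}=-y(1-y)\,\ell\,(rce^{-\ell\bar p}-B)<0 .$$
Increasing both rules by the same amount thus pushes the vector field strictly inwards at these points. By compactness, the same is true throughout some zone $\mathcal S\cap\{y>\hat y-\kappa\}$, with $\hat y-\kappa$ above the periodic orbit.

Replace each $p_i$ by $p_i+\sigma\chi$, where $\chi$ is smooth and supported in $(\hat y-\kappa,\hat y)$. To first order in $\sigma$, the splitting along a homoclinic orbit is
$$\sigma\int\chi(y(t))\,k(t)\,dt .$$
Here $k(t)$ pairs the variation of the field with the solution of the adjoint variational equation that is an inward normal to $\mathcal S$. Hence $k>0$ in the zone.

In the section $\{\dot y=0\}$ near $\vartheta=0$, the function $y$ is analytic and nonconstant along the separatrix. So only finitely many homoclinic orbits reach $\hat y$, and some nearby orbit has a maximum $y'\in(\hat y-\kappa,\hat y)$. Take $\chi=\chi_1-C'\chi_2$, with nonzero bump functions $\chi_1,\chi_2\ge0$ supported in $(\hat y-\kappa,y')$ and $(y',\hat y)$ respectively. The integral is positive on the lower orbit. For large $C'$ it is negative on an orbit that reaches $\hat y$. Thus the signed distance takes both signs for small $\sigma$. The rules remain monotone because $p_i'>0$ on $J$.

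By Lemma 1, the sign change persists for all large $N$. The stable and unstable manifolds of the saddle then cross topologically. A surface diffeomorphism with such a homoclinic crossing has positive topological entropy on a compact invariant set near the homoclinic orbit [16]. Suspending this set proves the claim. ∎

### D.3 Constant rules: proof of Theorem 4

We use the volume method of Eshel and Akin [17]. Put $E=\sum_iz_ip_i$ and $R_N=rc(N-1)/N$. For constant rules, (3) gives
$$
\begin{aligned}
P_D-P_C&=R_N(1-E)^{N-1}-g-B(N-1)\sum_iz_i(1-p_i),\\
P_i-P_C&=p_iR_N\,y\,(1-E)^{N-2}-\lambda_iy-\text{const},
\end{aligned}
$$
where $\lambda_i=\frac{N-1}{N}[p_i\delta_1+(1-p_i)G_1]\ge0$. These are the velocities of the coordinates $\xi_0=\log(y/x)$ and $\xi_i=\log(z_i/x)$.

For $i\ge1$ we have $\partial_{\xi_0}z_i=\partial_{\xi_i}y=-yz_i$ and $\partial_{\xi_i}E=z_i(p_i-E)$. The divergence is therefore
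$$y\sum_iz_i\Big[R_N(N-2)(1-E)^{N-3}p_i(1-p_i)+B(N-1)(1-p_i)+\lambda_i\Big]\ge0 .$$

A compact asymptotically stable set has a bounded open neighbourhood whose closure the flow eventually maps into that neighbourhood. This would strictly decrease volume, which is impossible. For pure peer exclusion the divergence is $\lambda_1yz_1>0$, and Bendixson's criterion excludes periodic orbits. ∎
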